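# Approximate Cholesky Decompositions with $O(\varepsilon^{-2}n\log n)$ Nonzeros for Every Symmetric M-Matrix in Its Given Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meijerink and van der Vorst proved that a symmetric M-matrix of order $n$ has an incomplete Cholesky factor $L$ for every symmetric set of prescribed off-diagonal zeros. We show that each such factor, the complete one included, can be replaced by a triangular M-matrix $\tilde L$ with $O(\varepsilon^{-2}n\log n)$ nonzeros and $\|L^{-1}\tilde L-I\|_2\le\varepsilon$. The zeros and the diagonal of $L$ are retained, and the unknowns are not reordered. Nothing is assumed about the graph of the matrix or the sizes of its entries. For small $\varepsilon$ the count is optimal up to a factor $O(\log(1/\varepsilon))$. For M-matrix factors in the given order, $\Omega(n\log n)$ nonzeros can be needed even if only the product $\tilde L\tilde L^T$ has to approximate the matrix, to a sufficiently small fixed relative accuracy.

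## 1. Introduction

Consider a linear system

$$Ax=b \tag{1.1}$$

in which $A$ is a symmetric M-matrix\* of order $n$. Such systems are commonly solved by iteration with a preconditioner $K=LL^T$, where $L$ is lower triangular. The cost of a step depends on the number of nonzeros of $L$, and the number of steps depends on the eigenvalues of $K^{-1}A$.

The basic existence result is the symmetric form of the theorem of Meijerink and van der Vorst [15, Theorems 2.3 and 2.4]. For every symmetric set $P$ of off-diagonal positions there is a unique lower triangular M-matrix $L_P$, zero on $P$, such that

$$A=L_PL_P^T-R,\qquad R\ge 0,\qquad r_{ij}=0\ \text{ for }(i,j)\notin P. \tag{1.2}$$

The associated iteration converges, but the theorem does not provide sparsity and accuracy together. A large set $P$ may give arbitrarily slow convergence. The empty set gives the complete Cholesky factor, which may be full.

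Sparsity and accuracy can be combined if the elimination order may be changed. For diagonally dominant matrices, Lee, Peng and Spielman [13] obtain $O(n)$ nonzeros and a bounded condition number in an order that they construct. Kyng and Sachdeva [11] obtain nearly linear fill in a random order. The decomposition (1.2), however, exists in every order and respects prescribed zeros.

In this paper we keep both of these features. For every symmetric $P$ and $0<\varepsilon<1$ we find a lower triangular M-matrix $\tilde L$, zero on $P$, with

$$\|L_P^{-1}\tilde L-I\|_2\le\varepsilon,\qquad \operatorname{nnz}(\tilde L)\le C\varepsilon^{-2}n\log(n+1). \tag{1.3}$$

Here $C$ is an absolute constant and $\operatorname{nnz}$ counts nonzero entries. The remainder $\tilde L\tilde L^T-A$ need no longer be nonnegative, and we shall see that this cannot be avoided.

Section 2 contains the proof of (1.3). Section 3 draws the consequences for iterative methods. In Section 4 we prove two lower bounds, which show that the logarithm in (1.3) is necessary. Section 5 compares the result with earlier ones.

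\* An M-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. A symmetric matrix with this sign pattern is an M-matrix exactly when it is positive definite, and a triangular one exactly when its diagonal is positive.

## 2. Thinning of Incomplete Decompositions

*Notation.* The sign $\le$ is meant entrywise, while $X\preceq Y$ means that $Y-X$ is positive semidefinite. Norms are Euclidean or spectral, and $(x,y)=x^Ty$. The vector of ones is $\mathbf 1$, the unit vectors are $e_1,\dots,e_n$, and $e_0=0$. We put $N=n+1$ and $\Lambda=(2\log N)^{1/2}$, with natural logarithms.

After a diagonal scaling, row $k$ of $L_P^T$ is a nonnegative combination of the differences $e_k-e_j$, $0\le j\le n$. We first shorten one such combination, measuring the error in an arbitrary Euclidean norm (Theorem 2.2). We then choose a sequence of norms that controls all rows together (Theorem 2.3). The main result is Theorem 2.4.

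The starting point is that such a combination suffers no cancellation when it is applied to a vector whose largest component is the $k$th. The first theorem exploits a Gaussian vector whose largest component is equally likely to occur at each index. The cells of equal measure in its proof are the standard ones of semi-discrete optimal transport; see Aurenhammer, Hoffmann and Aronov [1]. Their use here resembles the proof of Alexandrov's maximum principle.

**THEOREM 2.1.** *Let $f_0,\dots,f_n$ be distinct points of $\mathbb R^n$. There are numbers $g_0=0,g_1,\dots,g_n$ and vectors $\omega_0,\dots,\omega_n$ with the following properties.*

(a) *$\|\omega_k\|\le\Lambda$ and $|g_k-g_j|\le\Lambda\|f_k-f_j\|$ for all $k,j$.*

(b) *$c_{kj}\equiv(\omega_k,f_k-f_j)+g_k-g_j>0$ for $j\ne k$.*

(c) *Let $J$ be a set of $r\ge1$ indices different from $k$, and let $p_j>0$ for $j\in J$. The Gram matrix $G_J$ of the vectors $p_j(f_k-f_j)$, $j\in J$, satisfies*

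$$\det G_J\le 4N^2(3\rho/r)^{2r},\qquad\text{where }\rho=\sum_{j\in J}p_jc_{kj}.$$

*Proof.* Let $\omega$ be a standard Gaussian vector in $\mathbb R^n$, and define

$$\Phi(g)=\mathbb E\max_j\{(\omega,f_j)+g_j\}-\frac1N\sum_jg_j .$$

This function is continuous, and it is unchanged when a constant is added to all $g_j$. It is at least $\max_jg_j-N^{-1}\sum_jg_j$. It therefore has a minimizer, which we normalize by $g_0=0$.

Let $\Omega_k$ be the event that the maximum is attained at $k$. Ties have probability zero, since the points are distinct. Dominated convergence gives $\partial\Phi/\partial g_k=\Pr(\Omega_k)-1/N$. Hence $\Pr(\Omega_k)=1/N$ at the minimizer.

Put $\omega_k=\mathbb E[\omega\mid\Omega_k]$. By Jensen's inequality,

$$e^{\|\omega_k\|^2}\le\mathbb E[e^{(\omega_k,\omega)}\mid\Omega_k]\le Ne^{\|\omega_k\|^2/2},$$

so $\|\omega_k\|\le\Lambda$. For $j\neq k$ the variable

$$Z_j=(\omega,f_k-f_j)+g_k-g_j$$

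is almost surely positive on $\Omega_k$, and its conditional mean is $c_{kj}$. This proves (b). It also gives $g_j-g_k\le\Lambda\|f_k-f_j\|$, and exchanging $k$ and $j$ completes (a).

For (c) we may assume that $G_J$ is nonsingular. Apply Markov's inequality to $\sum_{j\in J}p_jZ_j$, conditionally on $\Omega_k$. With probability at least $1/(2N)$, the vector $(p_jZ_j)_{j\in J}$ lies in the simplex $\{z\ge0:\sum z_j\le2\rho\}$. This vector is Gaussian with covariance $G_J$, so its density is at most $(2\pi)^{-r/2}(\det G_J)^{-1/2}$. Consequently

$$\frac1{2N}\le\frac{(2\rho)^r}{r!}\,(2\pi)^{-r/2}(\det G_J)^{-1/2}.$$

Now use $r!\ge(r/e)^r$ and $2e/\sqrt{2\pi}<3$. □

The determinant bound shows that a long combination can be changed in many directions with little effect. The second theorem uses these directions to remove terms. The vertex argument goes back to Beck and Fiala [4]. Repeated multiplicative reweighting was used for graph sparsification by Reis and Rothvoss [16] and by Lau, Wang and Zhou [12].

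**THEOREM 2.2.** *In the setting of Theorem 2.1, fix $k$, a vector $p=(p_j)_{j\ne k}\ge0$ and an integer $s\ge24\log N$. Put $\rho=\sum_jp_jc_{kj}$ and $c_1=2300$. There is a vector $\tilde p\ge0$ with at most $s$ nonzeros, zero wherever $p$ is, such that $\sum\tilde p_j=\sum p_j$ and*

$$\Big\|\sum_j(\tilde p_j-p_j)(f_k-f_j)\Big\|\le c_1\rho/\sqrt s. \tag{2.1}$$

*Proof.* We describe one reduction step. Suppose that the current vector, again called $p$, has $m>s$ nonzeros and satisfies $\sum p_jc_{kj}\le\rho$. Then $m\ge17$, and $r=\lfloor m/4\rfloor-1$ satisfies $r\ge m/8\ge\log(2N)$.

Let $G$ be the Gram matrix of the $m$ nonzero vectors $p_j(f_k-f_j)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$. Their $r$th elementary symmetric function is the sum of the principal minors of order $r$. Theorem 2.1(c) therefore gives

$$\lambda_r^r\le\binom mr\,4N^2(3\rho/r)^{2r}.$$

Since $\binom mr\le(8e)^r$ and $4N^2\le e^{2r}$, we obtain

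$$\lambda_r\le8e^3(24\rho/m)^2\le(305\rho/m)^2. \tag{2.2}$$

Let $W\subset\mathbb R^m$ consist of the vectors $\xi$ that are orthogonal to the first $r-1$ eigenvectors of $G$ and satisfy

$$\sum_j\xi_j=0,\qquad\sum_jp_j\xi_j=0.$$

Then $\dim W\ge m-r-1\ge3m/4$. Choose a vertex $\xi$ of $W\cap[-1,1]^m$. At least $\dim W$ of its components equal $\pm1$, so the number $m_0$ of other components is at most $m/4$. Since $\sum\xi_j=0$, each of the values $+1$ and $-1$ occurs at least $(m-2m_0)/2\ge m/4$ times.

The two vectors with components $p_j(1\pm\xi_j)$ are nonnegative. Each has the same sum as $p$ and at most $3m/4$ nonzeros. For at least one of them the value of $\sum p_jc_{kj}$ does not increase, and we take that one. By (2.2), the error of the step is

$$(\xi^TG\xi)^{1/2}\le(\lambda_rm)^{1/2}\le305\rho/\sqrt m.$$

We repeat the step until at most $s$ nonzeros remain. The total error is at most $305\rho s^{-1/2}\sum_{i\ge0}(3/4)^{i/2}\le c_1\rho/\sqrt s$. □

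The next theorem treats all rows together. Its proof adapts the two-barrier method of Batson, Spielman and Srivastava [2]. As in [5], the two barriers act on different families of vectors. Here one family is constructed anew at each stage.

**THEOREM 2.3.** *Let $H$ be a symmetric M-matrix of order $n$ with $H\mathbf 1\ge0$. Let $U$ be an $n\times n$ matrix with nonpositive off-diagonal entries such that $U\mathbf 1\ge0$ and $U^TU\preceq H$. For $0<\varepsilon<1$ there is a matrix $\tilde U$ with the diagonal of $U$ and nonpositive off-diagonal entries, zero wherever $U$ is, such that*

$$(\tilde U-U)^T(\tilde U-U)\preceq\varepsilon^2H,\qquad\operatorname{nnz}(\tilde U)=O(\varepsilon^{-2}n\log N).$$

*The implied constant is absolute.*

*Proof.* Row $k$ of $U$, written as a column, is

$$u_k=\sum_{0\le j\le n,\ j\ne k}p_{kj}(e_k-e_j),$$

where $p_{k0}=(U\mathbf 1)_k\ge0$ and $p_{kj}=-u_{kj}\ge0$ for $j\ge1$. With $x_0=0$ we also have

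$$x^THx=\sum_{0\le i<j\le n}w_{ij}(x_i-x_j)^2, \tag{2.3}$$

where $w_{0j}=(H\mathbf 1)_j\ge0$ and $w_{ij}=-h_{ij}\ge0$ for $i\geq1$. Put $s=\lceil72c_1^2\varepsilon^{-2}\log N\rceil$.

*Sparse rows for one norm.* Let $X$ be any symmetric positive definite matrix. Put $F=X^{1/2}H^{-1/2}$, and apply Theorem 2.1 to the distinct points $f_j=Fe_j$. For $g=(g_1,\dots,g_n)^T$, part (a) and (2.3) give

$$\|Ug\|^2\le g^THg\le\Lambda^2\sum_{i<j}w_{ij}\|f_i-f_j\|^2=\Lambda^2\operatorname{tr}(FHF^T)=\Lambda^2\operatorname{tr}X.$$

Moreover, $\sum_k\|Fu_k\|^2=\operatorname{tr}(FU^TUF^T)\le\operatorname{tr}X$. The numbers

$$\rho_k\equiv\sum_jp_{kj}c_{kj}=(\omega_k,Fu_k)+(Ug)_k$$

therefore satisfy $\sum_k\rho_k^2\le4\Lambda^2\operatorname{tr}X=8\log N\operatorname{tr}X$.

Apply Theorem 2.2 to each row, and define

$$v_k=\sum_j\tilde p_{kj}(e_k-e_j),\qquad z_k=\sqrt3\,\varepsilon^{-1}H^{-1/2}(v_k-u_k).$$

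The candidate row $v_k$ has the required diagonal entry, signs and zeros, and it has at most $s$ off-diagonal nonzeros. By (2.1),

$$\sum_kz_k^TXz_k\le\frac{3c_1^2}{\varepsilon^2s}\sum_k\rho_k^2\le\frac13\operatorname{tr}X. \tag{2.4}$$

*Choice of the norms.* The construction has $8n$ stages. We start from $M=0$ and $t_1=\dots=t_n=0$. Each stage selects an index $k$, a candidate $v_k$ and a weight $t>0$. It adds $tz_kz_k^T$ to $M$ and adds $t$ to $t_k$.

Put $h=1/(4n)$. After $i$ stages, write $\alpha=1+ih$ and $a_k=1+t_k-ih$. We maintain the conditions

$$M\prec\alpha I,\qquad\operatorname{tr}(\alpha I-M)^{-1}\le n,\qquad a_k>0\ \text{ for all }k,\qquad\sum_k1/a_k\le n. \tag{2.5}$$

They hold for $i=0$. To carry out a further stage, put

$$B=((\alpha+h)I-M)^{-1},\qquad X=B+\frac{B^2}{h\operatorname{tr}B^2}.$$

Then $\operatorname{tr}X\le5n$. By (2.4), the candidates for this $X$ satisfy $\sum_kz_k^TXz_k\le5n/3$.

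Since $a_k\ge1/n$, the numbers $b_k=a_k-h$ are at least $3a_k/4$. Define

$$\gamma=h\sum_kb_k^{-2},\qquad\ell_k=\frac1{\gamma b_k^2}-\frac1{b_k}.$$

Then $\sum_k\ell_k\ge4n-4n/3>5n/3$. Hence some $k$ satisfies $\ell_k>z_k^TXz_k$. We select this $k$, its candidate, and $t=1/\ell_k$.

The inequality $tz_k^TXz_k<1$ reads

$$1-tz_k^TBz_k>\frac{t\,z_k^TB^2z_k}{h\operatorname{tr}B^2}.$$

Thus $B^{-1}-tz_kz_k^T$ is positive definite. By the Sherman–Morrison formula, the trace of its inverse is

$$\operatorname{tr}B+\frac{t\,z_k^TB^2z_k}{1-tz_k^TBz_k}\le\operatorname{tr}B+h\operatorname{tr}B^2\le\operatorname{tr}(\alpha I-M)^{-1}.$$

The last step uses $(\mu+h)^{-1}+h(\mu+h)^{-2}\le\mu^{-1}$ for $\mu>0$. This preserves the first two conditions in (2.5). The other two are preserved because all $b_j$ are positive and

$$\sum_j\frac1{b_j}\le\sum_j\frac1{a_j}+\gamma,\qquad\frac1{b_k}-\frac1{b_k+t}=\gamma.$$

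*Averaging.* After $8n$ stages, (2.5) gives $M\prec3I$ and $t_k>1$ for every $k$. Let row $k$ of $\tilde U$ be the average of the candidates selected for that row, with weights $t/t_k$. Let $\bar z_k$ be the corresponding average of the vectors $z_k$.

By convexity, $t_k\bar z_k\bar z_k^T\preceq\sum tz_kz_k^T$, the sum running over the stages at which $k$ was selected. Summing over $k$ gives

$$3\varepsilon^{-2}H^{-1/2}(\tilde U-U)^T(\tilde U-U)H^{-1/2}=\sum_k\bar z_k\bar z_k^T\preceq M\prec3I.$$

Averaging preserves the diagonal, the signs and the zeros of $U$. Finally, $\operatorname{nnz}(\tilde U)\le n+8ns$. □

For the complete factor one can take $H=A$, after scaling. For an incomplete factor, $L_PL_P^T$ is generally not an M-matrix. It is, however, always within a factor $3$ of one, and this yields the main theorem.

**THEOREM 2.4.** *Let $A$ be a symmetric M-matrix of order $n$, let $P$ be a symmetric set of off-diagonal positions, and let $L=L_P$ be the factor in (1.2). For every $0<\varepsilon<1$ there is a lower triangular M-matrix $\tilde L$ such that*

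(a) *$\tilde l_{ii}=l_{ii}$, and $\tilde l_{ij}=0$ whenever $l_{ij}=0$, in particular on $P$;*

(b) *$\operatorname{nnz}(\tilde L)\le C\varepsilon^{-2}n\log(n+1)$, with an absolute constant $C$;*

(c) *$\|L^{-1}\tilde L-I\|\le\varepsilon$, and hence*

$$(1-\varepsilon)^2LL^T\preceq\tilde L\tilde L^T\preceq(1+\varepsilon)^2LL^T. \tag{2.6}$$

*For $P=\emptyset$ we have $LL^T=A$ in (2.6).*

*Proof.* The matrix $D=\operatorname{diag}(A^{-1}\mathbf 1)$ has a positive diagonal. Replacing $A,R,L,\tilde L$ by $DAD,DRD,DL,D\tilde L$ changes none of the assertions. We may therefore assume $A\mathbf 1\ge0$.

Put

$$U=L^T,\qquad K=U^TU=A+R,\qquad\Delta=\operatorname{diag}(R\mathbf 1),\qquad H=A+\Delta.$$

Then $H$ is a symmetric M-matrix with $H\mathbf 1\ge0$. Also $U\mathbf 1=L^{-1}(A+R)\mathbf 1\ge0$.

The matrices $\Delta\pm R$ are diagonally dominant with nonnegative diagonal, so $\pm R\preceq\Delta$. The matrix $K^{-1}\Delta$ is nonnegative, and

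$$K^{-1}\Delta\mathbf 1=K^{-1}R\mathbf 1=\mathbf 1-K^{-1}A\mathbf 1\le\mathbf 1.$$

Its spectral radius is thus at most $1$, which means $\Delta\preceq K$. Since $H=K-R+\Delta$, it follows that

$$K\preceq H\preceq3K.$$

Apply Theorem 2.3 with $\varepsilon/\sqrt3$, and put $\tilde L=\tilde U^T$. This is a lower triangular M-matrix satisfying (a) and (b). Moreover, $\|(\tilde U-U)x\|\le\varepsilon\|Ux\|$ for every $x$, which is (c). □

*Note.* The quantities of Theorem 2.1 need not be computed. In Theorem 2.2 they serve only to choose a sign at each of at most $\log_{4/3}n$ steps. One may follow both signs and keep, among at most $n^3$ outcomes, the one with the smallest left side in (2.1). Thus, in exact arithmetic, $\tilde L$ is obtained deterministically from polynomially many arithmetic operations, square roots and symmetric eigenvalue problems.

For the complete factor the result extends to the H-matrices considered by Manteuffel [14]. The proof uses the doubling device of Gremban [9].

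**COROLLARY 1.** *Let $A$ be symmetric with positive diagonal. Suppose that the matrix $B$ with $b_{ii}=a_{ii}$ and $b_{ij}=-|a_{ij}|$, $i\ne j$, is an M-matrix. Then $A$ has a Cholesky factor $L$, and for $0<\varepsilon<1$ there is a lower triangular $\tilde L$ with $O(\varepsilon^{-2}n\log N)$ nonzeros and $\|L^{-1}\tilde L-I\|\le\varepsilon$.*

*Proof.* Since $x^TAx\ge|x|^TB|x|$, the matrix $A$ is positive definite. Scale so that $B\mathbf 1\ge0$, and let $A=U^TU$ and $B=V^TV$ be the Cholesky decompositions. Induction on $k$ in the formulas

$$u_{kk}^2=a_{kk}-\sum_{i<k}u_{ik}^2,\qquad u_{kk}u_{kj}=a_{kj}-\sum_{i<k}u_{ik}u_{ij}$$

gives $u_{kk}\ge v_{kk}$ and $|u_{kj}|\le-v_{kj}$ for $j>k$. Also $V\mathbf 1=V^{-T}B\mathbf 1\ge0$. Therefore

$$\hat U=\frac12\begin{pmatrix}V+U&V-U\\V-U&V+U\end{pmatrix},\qquad H=\hat U^T\hat U=\frac12\begin{pmatrix}B+A&B-A\\B-A&B+A\end{pmatrix}$$

satisfy the hypotheses of Theorem 2.3. Let $W$ be the resulting approximation of $\hat U$ with accuracy $\varepsilon/\sqrt2$. Its blocks give an upper triangular matrix $\tilde U=W_{11}-W_{12}$. Testing the estimate on the vector with blocks $y$ and $-y$ yields $\|(\tilde U-U)y\|\le\varepsilon\|Uy\|$. □

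## 3. Convergence of the Iterative Methods

The next theorem shows that thinning changes each eigenvalue of the preconditioned matrix only slightly. We write $\|x\|_A^2=(Ax,x)$.

**THEOREM 3.1.** *Let $A$, $L$ and $\tilde L$ be as in Theorem 2.4, and put $K=LL^T$ and $\tilde K=\tilde L\tilde L^T$. Then $\tilde K^{-1}\ge0$, and the ordered eigenvalues satisfy*

$$(1+\varepsilon)^{-2}\lambda_j(K^{-1}A)\le\lambda_j(\tilde K^{-1}A)\le(1-\varepsilon)^{-2}\lambda_j(K^{-1}A). \tag{3.1}$$

*For every $x_0$, the iteration*

$$x_{i+1}=x_i+(1-\varepsilon)^2\tilde K^{-1}(b-Ax_i) \tag{3.2}$$

*converges to the solution $x$ of (1.1). If $P=\emptyset$, each step multiplies $\|x_i-x\|_A$ by at most $4\varepsilon/(1+\varepsilon)^2$, and the conjugate-gradient method preconditioned by $\tilde K$ satisfies*

$$\|x_i-x\|_A\le2\varepsilon^i\|x_0-x\|_A. \tag{3.3}$$

*Proof.* Since $\tilde L$ is an M-matrix, $\tilde K^{-1}\ge0$. The minimax principle and (2.6) give (3.1).

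The iteration associated with (1.2) converges [15, Theorem 2.5], so the eigenvalues of $K^{-1}A$ lie in $(0,2)$. By (3.1), so do those of $(1-\varepsilon)^2\tilde K^{-1}A$. Hence (3.2) converges.

For $P=\emptyset$ the latter eigenvalues lie in $[(1-\varepsilon)^2/(1+\varepsilon)^2,\,1]$. The matrix is selfadjoint in the $A$-inner product, so the stated rate follows. Its condition number $\kappa$ satisfies $(\sqrt\kappa-1)/(\sqrt\kappa+1)\le\varepsilon$. The classical error factor $2((\sqrt\kappa-1)/(\sqrt\kappa+1))^i$ for conjugate gradients [7] now gives (3.3). □

*Remark.* A uniform rate is incompatible with a nonnegative remainder. Take $A=(n+\delta)I-\mathbf 1\mathbf 1^T$ with $\delta>0$. Let $L$ be any lower triangular M-matrix with $R=LL^T-A\ge0$ and with $l_{ij}=0$ for some $i>j$. Then $(LL^T)_{ij}\ge0$, so $r_{ij}=r_{ji}\ge1$. The Rayleigh quotient at $\mathbf 1$ shows that $(LL^T)^{-1}R$ has spectral radius at least $2/(2+n\delta)$. This tends to $1$ as $\delta\to0$.

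## 4. Two Lower Bounds

Both lower bounds use the same family of matrices. Fix integers $d\ge2$ and $q\ge1$ and a number $0<\theta\le1/2$. A *layer* consists of the $m=d^q$ points of $\{1,\dots,d\}^q$. The *level* of two distinct points is the largest index of a coordinate in which they differ.

Let $E_i$ be the orthogonal projection that averages over the first $i$ coordinates, with $E_0=I$. Put $a_i=\theta^i$ for $1\le i\le q$ and $a_{q+1}=0$, and define

$$Q=I-\sum_{i=1}^qa_i(E_{i-1}-E_i).$$

Thus $Q\mathbf 1=\mathbf 1$, and $Q$ has the eigenvalue $1-a_i$ on the range of $E_{i-1}-E_i$. For a function $\phi$ with $\phi(0)=0$, comparison on the eigenspaces gives

$$\phi(I-Q)=\sum_{i=1}^q\big(\phi(a_i)-\phi(a_{i+1})\big)(I-E_i). \tag{4.1}$$

The functions $a/(1-a)$ and $a^2/(1-a)$ increase on $[0,1)$. Inserting them in (4.1) shows that $Q^{-1}$ and $Q^{-1}+Q$ have nonpositive off-diagonal entries.

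Take $S$ layers, ordered one after another, and define the symmetric matrix $A_S$ of order $n=Sm$ by

$$x^TA_Sx=\sum_{t=1}^S(x_t-Qx_{t+1})^TQ^{-1}(x_t-Qx_{t+1}),\qquad x_{S+1}=0. \tag{4.2}$$

Here $x_t$ is the part of $x$ in layer $t$. The matrix $A_S$ is positive definite and block tridiagonal. Its diagonal blocks are $Q^{-1},Q^{-1}+Q,\dots,Q^{-1}+Q$, and its adjacent off-diagonal blocks are $-I$. It is therefore a symmetric M-matrix. By the level of a matrix entry we mean the level of its two points, regardless of their layers.

We first record that a nearly orthogonal triangular M-matrix is close to the identity.

**THEOREM 4.1.** *Let $G$ be a triangular M-matrix with $(1+\eta)^{-1}I\preceq G^TG\preceq(1+\eta)I$, where $0<\eta\le1$. Then $\|G-I\|\le3\sqrt\eta$.*

*Proof.* Put $\alpha=(1+\eta)^{-1/2}$. Since $g_{kk}\le\|G\|\le1/\alpha$, the matrix $Y=G^{-1}-\alpha I$ is nonnegative. For $x\ge0$,

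$$\|Yx\|^2+\alpha^2\|x\|^2\le\|G^{-1}x\|^2\le(1+\eta)\|x\|^2.$$

The norm of $Y$ is attained at a nonnegative vector, so $\|Y\|^2\le2\eta$. Hence

$$\|G-I\|\le\|G\|\,\|G^{-1}-I\|\le\sqrt2\,(\sqrt{2\eta}+\eta/2)\le3\sqrt\eta.\qquad\square$$

The first lower bound shows that the count in Theorem 2.4 is sharp up to a factor $O(\log(1/\varepsilon))$, even if all conditions on signs and zeros are dropped.

**THEOREM 4.2.** *There is an absolute constant $c>0$ with the following property. For every $0<\varepsilon\le1/60$ there are symmetric M-matrices of arbitrarily large order $n$, with complete Cholesky factor $L$, for which $\|L^{-1}\tilde L-I\|\le\varepsilon$ implies*

$$\operatorname{nnz}(\tilde L)\ge\frac{c\,n\log n}{\varepsilon^2\log(1/\varepsilon)}.$$

*Proof.* Take $A_S$ with $d=\lfloor1/(1600\varepsilon^2)\rfloor$, $\theta=\varepsilon^2$ and $S=\lceil\theta^{-2q}\rceil$. Let $Q^{-1}=G^TG$ be the Cholesky decomposition of the M-matrix $Q^{-1}$. Theorem 4.1 with $\eta=2\theta$ gives $\|G-I\|\le5\varepsilon$. By (4.2),

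$$(L^Tx)_t=G(x_t-Qx_{t+1}).$$

Fix $1\le i\le q$. Let $B$ be the set of points with given values of the coordinates $i,\dots,q$, and let $B'$ consist of the $(d-1)|B|$ points at level $i$ from $B$. The indicator $\mathbf 1_B$ lies in the range of $E_{i-1}$. Hence $y=(I-Q)\mathbf 1_B$ satisfies $\|y\|^2\le a_i^2|B|$. By (4.1), its components on $B'$ are at most $-a_i/(2d)$.

Let $x_t=\mathbf 1_B$ for $1\le t\le S$. Since $\|G\|^2\le2$ and $Sa_i^2\ge1$, we have $\|L^Tx\|^2\le4Sa_i^2|B|$. Also $(L^Tx)_t=Gy$ for $t<S$. The hypothesis $\|(\tilde L-L)^Tx\|\le\varepsilon\|L^Tx\|$ therefore gives

$$\sum_{t<S}\|(\tilde L^Tx)_t-y\|^2\le(2\varepsilon+5\varepsilon)^2Sa_i^2|B|. \tag{4.3}$$

Consider the rows of $\tilde L^T$ that belong to $B'$ in the layers $t<S$. There are at least $dS|B|/4$ of them. A row without a nonzero in any column belonging to $B$ contributes at least $a_i^2/(4d^2)$ to (4.3). The number of such rows is thus at most $196\varepsilon^2d^2S|B|\le dS|B|/8$.

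It follows that the columns belonging to $B$ contain at least $dS|B|/8$ nonzeros of level $i$. Summing over $B$ and $i$ gives $\operatorname{nnz}(\tilde L)\ge qdn/8$. The assertion follows because $d\ge1/(3200\varepsilon^2)$ and $\log n=O(q\log(1/\varepsilon))$. □

Condition (c) of Theorem 2.4 is stronger than its consequence (2.6). The second lower bound assumes only that the product is accurate. It shows that, for M-matrix factors, this weaker requirement does not remove the logarithm.

**THEOREM 4.3.** *There are absolute constants $\varepsilon,c>0$ and symmetric M-matrices $A$ of arbitrarily large order $n$ such that every lower triangular M-matrix $\tilde L$ with*

$$(1-\varepsilon)A\preceq\tilde L\tilde L^T\preceq(1+\varepsilon)A \tag{4.4}$$

*has at least $c\,n\log n$ nonzeros.*

*Proof.* Let $1/\varepsilon$ be a sufficiently large integer. All $O$-terms below have absolute constants. Take $A=A_S$ with $d=2$, $\theta=\varepsilon$ and $S=\varepsilon^{-2q-1}$.

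Fix a level $i$, and put $\tau=1/a_i$ and $\nu=m\tau$. Divide the layers into $S/\tau$ *windows* of $\tau$ consecutive layers. We shall show that at least half of the windows contain $\nu/256$ or more nonzeros of level $i$.

*Restriction to a window.* Put $\sigma=\tilde L^T\mathbf 1$. By (4.2), $\mathbf 1^TA\mathbf 1=m$, so $\|\sigma\|^2\le2m$. In at least half of the windows,

$$\sum_{k\text{ in the window}}\sigma_k^2\le4m\tau/S\le4\varepsilon m/\tau. \tag{4.5}$$

Fix such a window, and let $V$ be the corresponding principal submatrix of $\tilde L^T$. In the quadratic forms of (4.4), set the later variables to zero and minimize over the earlier ones. By triangularity and (4.2), this gives

$$(1-\varepsilon)A_\tau\preceq V^TV\preceq(1+\varepsilon)A_\tau. \tag{4.6}$$

The same argument applies to a single layer, with $A_1=Q^{-1}$. By Theorem 4.1, the diagonal blocks $V_t$ of $V$ therefore satisfy $\|V_t-I\|=O(\sqrt\varepsilon)$.

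Number the layers of the window $1,\dots,\tau$. Let $y$ be the vector equal to $\tau+1-t$ on layer $t$, and let $\beta$ be the indicator of the first layer. Then $(\beta,y)=\nu$.

For $J\subset\{1,\dots,q\}$, let $D_J$ be the diagonal matrix that multiplies the point $v$, in every layer, by the sign $\prod_{l\in J}(-1)^{v_l}$. This sign vector is an eigenvector of $Q$ with eigenvalue $1-a$, where $a=a_{\min J}$, or $a=0$ if $J$ is empty. On the corresponding subspace, (4.2) is a scalar bidiagonal decomposition, from which

$$(D_Jy)^TA_\tau(D_Jy)=\frac m{1-a}\sum_{t=0}^{\tau-1}(1+at)^2\le\frac{(1+a\tau)^2}{1-a}\,\nu, \tag{4.7}$$

$$(D_J\beta)^TA_\tau^{-1}(D_J\beta)=m\sum_{t=0}^{\tau-1}(1-a)^{2t+1}. \tag{4.8}$$

Both expressions equal $\nu$ when $J$ is empty.

*Two nearly constant vectors.* Put $u=Vy$ and $w=V^{-T}\beta\ge0$. Since the off-diagonal entries of $\tilde L$ are nonpositive, an index $k$ in layer $t$ satisfies

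$$u_k\ge(V_t\mathbf 1)_k+(\tau-t)(V\mathbf 1)_k\ge(V_t\mathbf 1)_k+(\tau-t)\sigma_k.$$

With (4.5) and the estimate for $V_t$, this gives $(\mathbf 1,u)\ge(1-O(\sqrt\varepsilon))\nu$. From (4.6)–(4.8) we also have

$$\|u\|^2\le(1+\varepsilon)\nu,\qquad\|w\|^2\le\nu/(1-\varepsilon),$$

while $(w,u)=(\beta,y)=\nu$. Expanding $\|u-\mathbf 1\|^2$ and $\|w-u\|^2$ yields

$$\|u-\mathbf 1\|+\|w-\mathbf 1\|=O(\varepsilon^{1/4})\sqrt\nu. \tag{4.9}$$

*Entries of level greater than $i$.* Write $D_JVD_J=V+2C_J$. The matrix $C_J\ge0$ contains the absolute values of those entries of $V$ that join points of opposite signs. Put $z_J=C_Jy\ge0$. By (4.6) and (4.7),

$$\|u+2z_J\|=\|VD_Jy\|\le(1+O(\varepsilon))(1+a\tau)\sqrt\nu. \tag{4.10}$$

If $J\subset\{i+1,\dots,q\}$, then $a\tau\le\varepsilon$. Hence (4.9) and (4.10) imply

$$\nu+4(\mathbf 1,z_J)\le\|\mathbf 1+2z_J\|^2\le(1+O(\varepsilon^{1/4}))\nu.$$

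An entry of level greater than $i$ occurs in $C_J$ for exactly half of these sets $J$. Averaging over them gives

$$\sum_{\operatorname{level}(k,j)>i}|v_{kj}|\,y_j=O(\varepsilon^{1/4})\nu. \tag{4.11}$$

*Entries of level $i$.* Now take $J=\{i\}$, so that $a\tau=1$. For small $\varepsilon$, (4.10) gives $\|z_J\|\le2\sqrt\nu$.

Put $w'=D_JV^{-T}D_J\beta$. Since $V^{-T}\ge0$, we have $|w'|\le w$. The right side of (4.8) is at most $m/(2a)=\nu/2$, so $\|w'\|^2\le\nu/(2-2\varepsilon)$. Using (4.9), we obtain

$$\begin{aligned}\nu=(\beta,y)=(w',u+2z_J)&\le\|w'\|\,\|u\|+2(w,z_J)\\&\le\big(2^{-1/2}+O(\varepsilon^{1/4})\big)\nu+2(\mathbf 1,z_J).\end{aligned}$$

All nonzeros of $C_J$ have level at least $i$. Let $z$ be the part of $z_J$ that comes from entries of level exactly $i$. By (4.11) and the last inequality, for sufficiently small $\varepsilon$,

$$(\mathbf 1,z)\ge\Big(\frac{1-2^{-1/2}}2-O(\varepsilon^{1/4})\Big)\nu\ge\frac\nu8.$$

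On the other hand, $0\le z\le z_J$ gives $\|z\|^2\le4\nu$. By the Cauchy–Schwarz inequality, $z$ has at least $\nu/256$ nonzero components. Each requires a nonzero of level $i$ in its row.

Summing over the windows and the levels gives $\operatorname{nnz}(\tilde L)\ge qn/512$. Since $n=2^q\varepsilon^{-2q-1}$ and $\varepsilon$ is fixed, this proves the theorem. □

*Note.* The obstruction is not the density of $A_S$. By [2], a form (2.3) can be approximated within factors $1\pm\eta$ by a form of the same kind with $O(n/\eta^2)$ terms. This applies to $A_S$, since $A_S\mathbf 1\ge0$. Taking $\eta=\varepsilon/3$ shows that Theorem 4.3 holds, with accuracy $\varepsilon/3$, for symmetric M-matrices with only $O(n)$ nonzeros.

## 5. Comparison with Other Methods

*Classical incomplete decompositions.* Manteuffel [14] and Varga, Saff and Mehrmann [18] extended the existence theorem of [15] to H-matrices. Gustafsson [10] improved the condition number for discretized elliptic problems by modifying the diagonal. These results do not give a bounded condition number with nearly linear fill for all symmetric M-matrices.

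*Decompositions in a constructed order.* The closest earlier result is that of Lee, Peng and Spielman [13]. Their count $O(n)$ is smaller than ours, but it relies on eliminating specially selected, strongly diagonally dominant blocks first. The sparse LU-decompositions of Eulerian Laplacians in [6] also select the order. Schäfer, Sullivan and Owhadi [17] use a geometric order for matrices arising from elliptic operators.

*Randomized elimination.* For a Laplacian with $m$ edges, Kyng and Sachdeva [11] obtain $O(\varepsilon^{-2}m\log^3n)$ nonzeros in expectation. They point out that they have no useful variance bound when a fixed vertex is eliminated, and they therefore randomize the order. The fill estimate of Gao, Kyng and Spielman [8] assumes pivots whose degree is at most a constant times the average. The recent method of [3] again uses a random order.

To our knowledge, Theorem 2.4 is the first nearly linear bound at fixed accuracy that holds for every symmetric M-matrix in every order. It also approximates the factor itself and applies to every incomplete factor (1.2). Its construction, on the other hand, is much more expensive than that of [11], and our constants are large. We make no claim about practical performance.

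## 6. Conclusions

Every incomplete Cholesky factor (1.2) of a symmetric M-matrix can be thinned to $O(\varepsilon^{-2}n\log n)$ nonzeros with relative error $\varepsilon$. The order, the prescribed zeros, the diagonal and the M-matrix property are all retained.

Together with Theorem 4.3, this determines the worst-case size of an approximate Cholesky factor that is an M-matrix and respects a given order. For every sufficiently small fixed accuracy it is $\Theta(n\log n)$.

We have not treated nonsymmetric matrices. Theorem 4.3 does not cover factors with entries of arbitrary sign, or large constant condition numbers. A factor $\log(1/\varepsilon)$ remains between Theorems 2.4 and 4.2.

## References

1. F. Aurenhammer, F. Hoffmann & B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, v. 20, 1998, pp. 61–76.
2. J. Batson, D. A. Spielman & N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, v. 41, 2012, pp. 1704–1721.
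3. Y. Baumann, R. Kyng & G. Zöcklein, "VAC: A volume-sampling-based elimination rule for approximate Cholesky factorization," arXiv:2609.20241, 2026.
4. J. Beck & T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, v. 3, 1981, pp. 1–8.
5. C. Boutsidis, P. Drineas & M. Magdon-Ismail, "Near-optimal column-based matrix reconstruction," *SIAM J. Comput.*, v. 43, 2014, pp. 687–717.
6. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao & A. Sidford, "Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations," *Proc. FOCS*, 2018.
7. J. W. Daniel, "The conjugate gradient method for linear and nonlinear operator equations," *SIAM J. Numer. Anal.*, v. 4, 1967, pp. 10–26.
8. Y. Gao, R. Kyng & D. A. Spielman, "Robust and practical solution of Laplacian equations by approximate elimination," arXiv:2303.00709, 2023.
9. K. D. Gremban, *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*, Ph.D. thesis, Carnegie Mellon University, 1996.
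10. I. Gustafsson, "A class of first order factorization methods," *BIT*, v. 18, 1978, pp. 142–156.
11. R. Kyng & S. Sachdeva, "Approximate Gaussian elimination for Laplacians: fast, sparse, and simple," *Proc. FOCS*, 2016, pp. 573–582.
12. L. C. Lau, R. Wang & H. Zhou, "Spectral sparsification by deterministic discrepancy walk," *Proc. SOSA*, 2025.
13. Y. T. Lee, R. Peng & D. A. Spielman, "Sparsified Cholesky solvers for SDD linear systems," arXiv:1506.08204, 2015.
14. T. A. Manteuffel, "An incomplete factorization technique for positive definite linear systems," *Math. Comp.*, v. 34, 1980, pp. 473–497.
15. J. A. Meijerink & H. A. van der Vorst, "An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix," *Math. Comp.*, v. 31, 1977, pp. 148–162.
16. V. Reis & T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," *Proc. SODA*, 2020.
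17. F. Schäfer, T. J. Sullivan & H. Owhadi, "Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity," arXiv:1706.02205, 2017.
18. R. S. Varga, E. B. Saff & V. Mehrmann, "Incomplete factorizations of matrices and connections with H-matrices," *SIAM J. Numer. Anal.*, v. 17, 1980, pp. 787–793.
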